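# Optimal Transport Map Estimation without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a convex function that transports $P$ to $Q$ is well defined without moments, but the known multivariate convergence rates require more than two. For classes of potentials with entropy exponent $\gamma\ge2$ and Hessians of order $(1+|x|)^a$, the main theorem of Ding, Li and Xue (2024) requires more than $2a+4$. We remove the moment requirement. Under a sup-norm entropy condition, a clipped and weighted semi-dual estimator has squared error $O(n^{-1/(2\gamma+1)})$ on any given ball, uniformly over all source distributions. If the source has tail index $m>0$, the exponent improves to
$$\min\Big\{\frac1\gamma,\ \frac{m+a+2}{m+2(a+2)\gamma}\Big\}.$$
These rates hold up to logarithmic factors, and we prove matching minimax lower bounds. In particular, the local minimax exponent for bi-Lipschitz maps in dimension $d\ge5$ is $\min\{2/d,(m+2)/(m+2d)\}$. When the global $L^2(P)$ loss is finite, the estimator also improves the polynomial-tail rate of Ding, Li and Xue.

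## 1 Introduction

Let $P$ and $Q$ be probability measures on $\mathbb R^d$. The Monge problem is to minimize $\int|x-T(x)|^2\,dP$ over maps with $T_\#P=Q$. If $P$ has a density and both measures have second moments, its solution is the gradient $T_0=\nabla\varphi_0$ of a convex potential (Brenier, 1991). McCann (1995) proved that a unique push-forward of this form exists with no moment assumption. We call it the optimal transport (OT) map in either case. McCann's generality matters in statistics, since it lets transport-based ranks and quantiles be defined for distributions such as the Cauchy (Hallin et al., 2021).

The theory of estimation has not reached this generality. Hütter and Rigollet (2021) and Manole et al. (2024) obtained minimax rates on compact domains. Divol, Niles-Weed and Pooladian (2025) treated general function classes under a Poincaré inequality, which forces exponential tails. For entropy exponent $\gamma\ge2$ their rate is $n^{-1/\gamma}$.

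The closest work is Ding, Li and Xue (2024), abbreviated DLX. Their Theorem 3.5 states the rate $n^{-1/\gamma}$ for sub-Weibull sources, and a polynomial rate when there are $m>2a+4$ moments. Their Theorem 3.20 reaches $m>2a+2$ for classes with $\gamma<1$. Li et al. (2025) relax the smoothness of the true potential within the same semi-dual framework.

Balakrishnan and Manole (2025) instead bound the error of plug-in couplings by Wasserstein distances. Combined with Fournier and Guillin (2015), this gives the in-sample rate $n^{-2/d}+n^{-(1-2/m)}$ for bi-Lipschitz maps when $m>2$ and $d\ge5$. Without moments, Segers (2022) proves consistency, but we know of no multivariate rate. In that regime the semi-dual functional and the Wasserstein distance can both be infinite.

### Main Contributions

1. **A Rate for Every Source Distribution.** Theorem 3.4 is a non-asymptotic oracle inequality with no assumption on $P$. It gives the rate $n^{-1/(2\gamma+1)}$ on balls, with constants free of $P$ and $d$.

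2. **The Exponent for Every Tail Index.** Theorem 3.5 shows that the light-tailed rate $n^{-1/\gamma}$ holds on balls once $m>(a+2)\gamma/(\gamma-1)$, and gives the rate for all smaller $m$. Corollary 3.6 improves the global bounds of DLX.

3. **Matching Lower Bounds.** Theorem 3.8 shows that the local exponents are optimal. Heavy tails therefore make the map harder to estimate even near the origin.

### Organization

Section 2 collects preliminaries. Section 3 defines the estimator and states the results. Section 4 proves the pointwise inequalities behind the upper bounds, and Section 5 concludes. The remaining proofs are in Appendices A and B.

### Notations

Write $|x|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, $B_r=\{|x|\le r\}$, $\log_+=1\vee\log$, and $[t]_\tau=(-\tau)\vee(t\wedge\tau)$. Covering numbers are denoted by $\mathcal N$. We observe i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_N\sim Q$, with empirical measures $\mathbb P_n$ and $\mathbb Q_N$. In the upper bounds the two samples may depend on each other.

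Fix $a\ge0$ and $0<\alpha\le\beta$, and put $q=a+2$. A potential is a function with locally Lipschitz gradient, and Hessian bounds are understood almost everywhere. Let $\mathcal S$ be the set of potentials with
$$\varphi(0)=0,\qquad|\nabla\varphi(0)|\le\beta,\qquad\|\nabla^2\varphi(x)\|_{\rm op}\le\beta\langle x\rangle^a .$$
Let $\mathcal C\subset\mathcal S$ consist of those with $\nabla^2\varphi(x)\succeq\alpha\langle x\rangle^aI$. In the terminology of DLX, these conditions are $(\beta,a)$-smoothness and $(\alpha,a)$-convexity.

## 2 Preliminaries

### 2.1 The Semi-dual Functional and the Fenchel–Young Gap

Let $\varphi_0\in\mathcal C$, $T_0=\nabla\varphi_0$ and $Q=T_{0\#}P$. The semi-dual functional is $S(\varphi)=P\varphi+Q\varphi^*$, where $\varphi^*(y)=\sup_z\{z\cdot y-\varphi(z)\}$.

Minimizing its empirical version can fail without moments. Take $P=Q$ standard Cauchy, independent samples with $n=N$, and the potentials $cx^2/2$ with $c\in[1/2,2]$. The minimizer is $(\sum Y_j^2/\sum X_i^2)^{1/2}$ projected onto $[1/2,2]$. This has a nondegenerate limit law, so it is inconsistent.

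We work instead with the pointwise gap
$$\Delta_\varphi(x)=\varphi(x)+\varphi^*(T_0x)-x\cdot T_0x=\sup_z\{\varphi(x)-\varphi(z)+T_0x\cdot(z-x)\}\in[0,\infty].$$
If $P\langle x\rangle^q<\infty$, then $P\Delta_\varphi=S(\varphi)-S(\varphi_0)$. Let $\Delta^\circ_\varphi(x)\le\Delta_\varphi(x)$ be the same supremum restricted to $|z-x|\le\langle x\rangle$.

**Lemma 2.1.** The following hold with constants depending only on $(a,\alpha,\beta)$.

**(i).** For $\psi\in\mathcal C$,
$$\psi(z)-\psi(x)-\nabla\psi(x)\cdot(z-x)\gtrsim(\langle x\rangle+|z-x|)^a|z-x|^2.$$

**(ii).** For $\varphi\in\mathcal S$, we have $|\nabla\varphi(x)|\le\beta\langle x\rangle^{a+1}$, $|\varphi(x)|\le\beta\langle x\rangle^q$, and
$$|\nabla\varphi(x)-T_0x|^2\langle x\rangle^{-a}\lesssim\Delta^\circ_\varphi(x)\le(2+2^q)\beta\langle x\rangle^q .$$

**(iii).** $\langle T_0x\rangle\asymp\langle x\rangle^{a+1}$.

### 2.2 Three Classical Tools

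**(T1) Dudley's bound** (see Giné and Nickl, 2016, Chapters 2–3). Let $\mathcal G$ consist of functions bounded by 1. For fixed points $x_i$, independent random signs $\varepsilon_i$ and $0<\delta\le1/2$,
$$\mathbb E\sup_{\mathcal G}\Big|\sum_{i\le k}\varepsilon_ig(x_i)\Big|\lesssim k\delta+\sqrt k\int_\delta^1\sqrt{1+\log\mathcal N(h,\mathcal G,L^\infty)}\,dh .$$

**(T2) Talagrand's inequality** (Bousquet, 2002). Suppose $|g|\le b$ and $Pg^2\le\sigma^2$ on $\mathcal G$, and let $Z=\sup_{\mathcal G}|(\mathbb P_n-P)g|$. Then $Z\lesssim\mathbb EZ+\sigma\sqrt{t/n}+bt/n$ with probability at least $1-e^{-t}$.

**(T3) Whitney's extension theorem** (Stein, 1970, Chapter VI). Let $E\subset\mathbb R^d$ be closed, and let $v:E\to\mathbb R$ and $G:E\to\mathbb R^d$ be bounded by $A$. Suppose that for $x,y\in E$,
$$|G(x)-G(y)|\le A|x-y|,\qquad|v(y)-v(x)-G(x)\cdot(y-x)|\le A|x-y|^2.$$
Then $v$ extends to $\mathbb R^d$ with $\nabla v=G$ on $E$ and $\mathrm{Lip}(\nabla v)\le C_dA$.

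## 3 Main Results

### 3.1 Overview of the Estimator

When $P$ has no second moment, two distinct dilations are at infinite $L^2(P)$ distance. We therefore use the loss
$$\mathcal L_R(T)=\int_{B_R}|T(x)-T_0(x)|^2\langle x\rangle^{-a}\,P(dx),\qquad1\le R\le\infty .$$
For fixed finite $R$ it is equivalent to the squared $L^2(P)$ error on $B_R$.

Choose finite radii $1\le R\le L$ and set
$$\tau=2\beta(4R)^q,\qquad\lambda=(R/L)^q,\qquad w(x)=1\vee(|x|/L)^q,\qquad\chi(r)=1\wedge\big(2-\lambda\log(r/L)\big)_+ .$$
For a candidate $\varphi$ and a competitor $\psi$, define
$$f_{\varphi,\psi}(x)=\chi(\langle x\rangle)\left[\frac{\psi(x)-\varphi(x)}{w(x)}\right]_\tau,\qquad
g_{\varphi,\psi}(y)=\chi\big(\langle y\rangle^{\frac1{a+1}}\big)\left[\inf_z\frac{\psi(z)+\varphi^*(y)-z\cdot y}{w(z)}\right]_\tau .$$
Given a working class $\mathcal F$, our estimator is $\nabla\hat\varphi$, where $\hat\varphi$ minimizes
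$$\mathcal D(\varphi)=\sup_{\psi\in\mathcal F}\{\mathbb Q_Ng_{\varphi,\psi}-\mathbb P_nf_{\varphi,\psi}\}\tag{3.1}$$
over $\mathcal F$, up to an error $R^q/(n\wedge N)$. For measurability, one may pass to a countable subclass that is dense, for locally uniform convergence, in both $\mathcal F$ and $\mathcal F\cap\mathcal C$.

With $w=\chi=1$ and no clipping, (3.1) gives the usual semi-dual estimator. Minimizing the worst truncated pairwise comparison is an idea of Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017).

Clipping alone does not control the complexity of the tests. Far from the origin, a tiny relative change in $\psi$ sweeps the whole range $[-\tau,\tau]$. Dividing by $w$ corrects this, and the infimum defining $g$ is the matching operation on the target side. The factor $\chi$ limits the number of scales involved.

### 3.2 General Function Class

**Assumption 3.1 (Potentials).** $Q=(\nabla\varphi_0)_\#P$ with $\varphi_0\in\mathcal C$, and $\mathcal F\subset\mathcal S$.

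**Assumption 3.2 (Function class).** There are $\gamma\ge2$, $\gamma'\ge0$, $\eta\ge q$ and $D\ge1$ such that
$$\log\mathcal N(hr^\eta,\mathcal F,L^\infty(B_r))\le Dh^{-\gamma}\log_+(1/h)^{\gamma'}\qquad\text{for all }h>0,\ r\ge1 .$$

Put $n_0=(n\wedge N)/D$. The effective sample size is $\tilde n=n_0/(\log_+n_0)^{\gamma'}$ if $\gamma>2$, and $\tilde n=n_0/(\log_+n_0)^{\gamma'+2}$ if $\gamma=2$. We assume $\tilde n\ge1$.

**Remark 3.3 (Comments to the assumptions).** Assumption 3.1 is the regularity assumption of DLX, and candidates need not be convex. Assumption 3.2 follows from the weighted sup-norm condition of Divol et al. (2025). The full class $\mathcal C$ satisfies it with $\eta=q$, $\gamma=d/2$ and $\gamma'=0$ when $d\ge4$. This is because $\varphi(r\,\cdot)/r^q$ ranges over a bounded subset of $C^{1,1}(B_1)$, whose entropy is $O(h^{-d/2})$ (Kolmogorov and Tikhomirov, 1959).

DLX state their theorem with $L^2(\mathbb P_n)$ entropy instead. That condition alone cannot give a bound uniform in $P$, even for uniform laws on boxes. To see this, let $d\ge6$ and let $P$ be uniform on $[1,2]^{d-1}\times[0,1/N]$. Consider the potentials
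$$|x|^2/2+ch^2\sum_{j\le2N}\pm\,\zeta((x-x_j)/h),\qquad h\asymp N^{-1/(d-1)}.$$
Here the $x_j$ are $3h$-separated in the face $x_d=0$, and $\zeta\in C_c^\infty(B_1)$ is odd in $x_d$ and equals $x_d$ near 0. These potentials agree to within $O(1/N)$ on the box, so their $L^2(\mathbb P_n)$ entropy at scale $t$ is $O(t^{-2})$. Yet at least half of the signs have no effect on the sample. Every estimator thus has worst-case risk $\gtrsim h^2\gg N^{-1/2}$.

For any $\bar\varphi\in\mathcal F\cap\mathcal C$, define the approximation error $\mathcal A_R=P(\Delta_{\bar\varphi}\wedge R^q)$. It is always finite, vanishes for $\bar\varphi=\varphi_0$, and is at most $S(\bar\varphi)-S(\varphi_0)$ when $P\langle x\rangle^q<\infty$. For $k\ge0$ let
$$p_k=P(2^k\le\langle X\rangle<2^{k+1}),\qquad e_k=p_k\wedge\big(2^{k(\eta-q)}\tilde n^{-1/\gamma}p_k^{1-1/\gamma}\big),$$
and put $\sigma_R^2=P(\langle x\rangle\wedge R)^{2q}$.

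**Theorem 3.4.** Suppose Assumptions 3.1 and 3.2 hold, and let $P$ be arbitrary. There is $C_1=C_1(a,\alpha,\beta)\ge2$ such that, for $L\ge C_1R$ and $t\ge1$, with probability at least $1-4e^{-t}$,
$$\mathcal L_R(\nabla\hat\varphi)\lesssim\mathcal A_R+\sum_{k:\,2^k\le Le^{2/\lambda}}(2^k\wedge L)^qe_k+\lambda R^qP(|X|>L/2)+\sigma_R\sqrt{\frac t{n\wedge N}}+\frac{R^qt}{n\wedge N}.\tag{3.2}$$
The suppressed constant depends only on $(a,\alpha,\beta,\gamma,\gamma',\eta)$.

### 3.3 Removing the Moment Conditions

Fix $M\ge1$. For $m>0$, let $\mathcal P_m$ be the set of laws with $P(|X|>r)\le Mr^{-m}$ for all $r\ge1$. Let $\mathcal P_0$ be the set of laws with $P\log^2\langle x\rangle\le M$. Put
$$\kappa=\frac{m+q}{m+2q\gamma},\qquad m_*=\frac{q\gamma}{\gamma-1}.$$
Then $\kappa\ge1/\gamma$ exactly when $m\ge m_*$.

**Theorem 3.5.** Suppose Assumptions 3.1 and 3.2 hold.

**(i).** Let $\eta=q$ and $L=C_1R\,\tilde n^{1/(q(2\gamma+1))}$. For every $P$,
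$$\mathbb E\mathcal L_R(\nabla\hat\varphi)\lesssim\mathcal A_R+R^q\,\tilde n^{-1/(2\gamma+1)}.$$

**(ii).** Let $P\in\mathcal P_m$ with $m\ge0$, and suppose that either $\eta=q$ or $m>\eta\gamma/(\gamma-1)$. If $R^m\le\tilde n$ and $L=C_1R(\tilde n/R^m)^{1/(m+2q\gamma)}$, then
$$\mathbb E\mathcal L_R(\nabla\hat\varphi)\lesssim\mathcal A_R+\tilde n^{-1/\gamma}+R^{q-m}(R^m/\tilde n)^\kappa .$$
When $m=m_*$, the term $\tilde n^{-1/\gamma}$ is multiplied by $\log_+\tilde n$.

The constants are as in Theorem 3.4, and in (ii) also depend on $(m,M)$. Both bounds hold with probability at least $1-4e^{-t}$ after multiplying the terms other than $\mathcal A_R$ by $t\ge1$.

**Corollary 3.6.** In Theorem 3.5(ii), suppose $m>2a+2$ and take $R=\tilde n^{1/m}$. Put
$$\mathcal E=S(\bar\varphi)-S(\varphi_0)+\tilde n^{-\min\{1/\gamma,\,1-q/m\}},$$
with the same extra logarithm when $m=m_*$. Then
$$\mathbb E\|\nabla\hat\varphi-\nabla\varphi_0\|^2_{L^2(P)}\lesssim\mathcal E^{\frac{m-2a-2}{m-a-2}}.$$
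If moreover $P(|X|>r)\le2e^{-(r/K)^\theta}$ for all $r>0$, then taking any $m>2\eta$ gives the bound $\mathcal E\log_+(1/\mathcal E)^{a/\theta}$, with a constant that also depends on $(K,\theta)$.

**Remark 3.7 (Comments to Theorem 3.5 and Corollary 3.6).** Theorem 3.5(ii) of DLX requires $m>2(1+k)q$ for some $k>0$. Its exponent and ours are, respectively,
$$\Big(\frac1\gamma\wedge\Big(\frac12-\frac{(1+k)q}m\Big)\Big)\frac{m-2a-2}{m-a-2+a^2}\qquad\text{and}\qquad\Big(\frac1\gamma\wedge\Big(1-\frac qm\Big)\Big)\frac{m-2a-2}{m-a-2}.$$
Table 1 gives an example.

| Source | DLX, Theorem 3.5 | Global loss, here | Loss on a ball, here |
|---|---|---|---|
| Arbitrary | — | — | $1/6$ |
| Finite $\log^2$ moment | — | — | $1/5$ |
| Cauchy | — | — | $3/11$ |
| $t$, 3 degrees of freedom | — | $1/3$ | $5/13$ |
| $t$, 5 degrees of freedom | below $1/10$ | $2/5$ | $2/5$ |

*Table 1. Guaranteed exponents of $1/n$ for bi-Lipschitz maps on $\mathbb R^5$ ($a=0$, $\gamma=5/2$).*

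### 3.4 Minimax Lower Bounds

**Theorem 3.8.** Let $\beta>(a+1)\alpha$, $2\le\gamma\le d/2$ and $m\ge0$. Suppose the samples are independent and $N=n$ is large. In each part below there is a finite class $\mathcal F\subset\mathcal C$ satisfying Assumption 3.2 with $\eta=q$, $\gamma'=0$ and a constant $D$, for which the stated bound holds. All constants depend only on $(d,a,\alpha,\beta,\gamma,m)$.

**(i).** In $\mathbb R^d$, for $1\le R\le n^{1/(m+1)}$,
$$\inf_{\hat T}\sup_{P\in\mathcal P_m,\ \varphi_0\in\mathcal F}\mathbb E\mathcal L_R(\hat T)\gtrsim n^{-1/\gamma}+R^{q-m}(R^m/n)^\kappa(\log n)^{-13}.$$

**(ii).** In dimension $d\lceil n^{1/(2\gamma+1)}\rceil$, for $1\le R<\infty$,
$$\inf_{\hat T}\sup_{P,\ \varphi_0\in\mathcal F}\mathbb E\mathcal L_R(\hat T)\gtrsim R^qn^{-1/(2\gamma+1)}(\log n)^{-13}.$$

Taking $\gamma=d/2$, and $\mathcal F=\mathcal C$ in Theorem 3.5, gives the following.

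**Corollary 3.9.** Let $d\ge5$, $\beta>(a+1)\alpha$ and $m\ge0$, and fix $1\le R<\infty$. Up to logarithmic factors, the minimax squared $L^2(P)$ error on $B_R$ over $P\in\mathcal P_m$ and $\varphi_0\in\mathcal C$ is
$$n^{-\min\left\{\frac2d,\ \frac{m+a+2}{m+(a+2)d}\right\}}.$$

## 4 Clipped Fenchel–Young Inequalities

The usual analysis integrates the Fenchel–Young inequality against $P$, which needs moments. The next result is a bounded, pointwise substitute. It can be viewed as a quantitative form of the comparison of level sets of $\psi-\varphi$, through Aleksandrov's lemma, in McCann's uniqueness proof. Our level sets are $\{\psi-\varphi>tw\}$, and strong convexity absorbs the variation of $w$ as in a Caccioppoli inequality.

**Proposition 4.1.** There are $C,C_1$, depending only on $(a,\alpha,\beta)$, with the following property. Let $L\ge C_1R$, $\varphi\in\mathcal S$ and $\bar\varphi\in\mathcal C$, and put
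$$b(x)=C\big\{\Delta_{\bar\varphi}(x)\wedge R^q+\lambda R^q\mathbf 1(|x|>L/2)\big\}.$$
Then, for every $x$,
$$g_{\bar\varphi,\varphi}(T_0x)\le f_{\bar\varphi,\varphi}(x)+b(x),\tag{4.1}$$
$$g_{\varphi,\bar\varphi}(T_0x)\ge f_{\varphi,\bar\varphi}(x)+\Delta^\circ_\varphi(x)\mathbf 1_{B_R}(x)-b(x).\tag{4.2}$$

*Proof.* Write $y=T_0x$. Taking $C_1$ large makes $\lambda$ as small as needed.

*The cutoff.* By Lemma 2.1(iii), the logarithms of $\langle x\rangle$ and $\langle y\rangle^{1/(a+1)}$ differ by a bounded amount. The two values of $\chi$ therefore differ by $O(\lambda)$. Both equal 1 when $|x|\le L/2$, since $\chi=1$ up to $Le^{1/\lambda}$. Replacing the cutoff in $g$ by $\chi(\langle x\rangle)$ thus costs $O(\lambda\tau)\mathbf 1(|x|>L/2)$. As $0\le\chi\le1$ and $\chi(\langle x\rangle)=1$ on $B_R$, it suffices to prove both inequalities without cutoffs.

*Proof of (4.1).* At $z=x$, the numerator in $g_{\bar\varphi,\varphi}(y)$ equals $\varphi(x)-\bar\varphi(x)+\Delta_{\bar\varphi}(x)$. Clipping is nondecreasing and 1-Lipschitz, and $w\ge1$. Hence $g_{\bar\varphi,\varphi}(y)\le f_{\bar\varphi,\varphi}(x)+\Delta_{\bar\varphi}(x)\wedge2\tau$.

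*Proof of (4.2).* Put $u=\bar\varphi-\varphi$, $r=|z-x|$ and $s=\langle x\rangle+r$. The numerator in $g_{\varphi,\bar\varphi}(y)$ is
$$H(z)=u(x)+\Delta_\varphi(x)+\bar\varphi(z)-\bar\varphi(x)-y\cdot(z-x).$$
By Lemma 2.1(i), the last three terms sum to at least $2cs^ar^2-|\nabla\bar\varphi(x)-y|\,r$ for some $c>0$. Young's inequality and Lemma 2.1(ii) then give
$$H(z)\ge u(x)+\Delta^\circ_\varphi(x)-C\Delta_{\bar\varphi}(x)+cs^ar^2 .$$
Let $t=\big[(u(x)+\Delta^\circ_\varphi(x)-C\Delta_{\bar\varphi}(x))/w(x)\big]_\tau$. We claim that
$$\big[\inf_zH(z)/w(z)\big]_\tau\ge t-C\lambda R^q\mathbf 1(|x|>L/2).\tag{4.3}$$
This is trivial if $t=-\tau$. Otherwise $H(z)\ge tw(x)+cs^ar^2$. Since $|w(z)-w(x)|\le qL^{-q}s^{q-1}r$,
$$H(z)-tw(z)\ge cs^ar^2-\tau|w(z)-w(x)|\ge s^ar(cr-C\lambda s)\ge-C'\lambda^2s^q .$$
The left side is nonnegative if $r\ge s/4$, because $\lambda$ is small. It is also nonnegative if $|x|+r\le L$, because then $w(z)=w(x)$. In the remaining case $r<\langle x\rangle/3$, so $|x|>L/2$ and $\langle z\rangle\ge s/2$. Then $w(z)\ge(s/4L)^q$, and
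$$H(z)/w(z)-t\ge-C\lambda^2L^q=-C\lambda R^q .$$
This proves (4.3).

Finally,
$$t\ge\big[(u(x)+\Delta^\circ_\varphi(x))/w(x)\big]_\tau-(C\Delta_{\bar\varphi}(x))\wedge2\tau .$$
The bracket is at least $[u(x)/w(x)]_\tau$ everywhere. On $B_R$ we have $w=1$ and, by Lemma 2.1(ii), $|u|+\Delta_\varphi^\circ\le\tau$. There the bracket equals $[u(x)]_\tau+\Delta^\circ_\varphi(x)$. This proves (4.2). ∎

## 5 Conclusion

OT maps can be estimated at polynomial rates with no moment assumption, and we have determined the local exponent for every tail index.

Several questions remain open. Theorem 3.8(ii) shows that the dimension-free bound of Theorem 3.5(i) is optimal, but it uses growing dimension. For $\mathcal F=\mathcal C$ in fixed dimension and unrestricted $P$, we only place the exponent between $1/(d+1)$ and $1/d$. Our least favourable sources are singular, so sources with regular densities may allow faster rates. We do not claim that Corollary 3.6 is optimal. The tuning in Theorem 3.5(ii) uses $m$, and we have not studied the computation of (3.1).

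## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 2.1

Let $r=|z-x|$, $s=\langle x\rangle+r$ and $x_t=x+t(z-x)$. For $t\in[0,1]$ we have $\langle x_t\rangle\le s$. We also have $\langle x_t\rangle\ge s/10$ for $t\in[0,1/8]$ if $r\le4\langle x\rangle$, and for $t\in[1/2,3/4]$ otherwise. Taylor's formula with integral remainder gives (i), first for almost every $(x,z)$ and then everywhere by continuity. It also bounds the remainder of any $\varphi\in\mathcal S$ by $\beta s^ar^2/2$.

The upper bounds in (ii) follow by integration from the origin, using $\langle z\rangle\le2\langle x\rangle$ in $\Delta^\circ_\varphi$. For the lower bound, put $v=T_0x-\nabla\varphi(x)$ and $z=x+c\langle x\rangle^{-a}v$ with $c=2^{-a-1}/\beta$. Then $r\le\langle x\rangle$, and the remainder bound gives $\Delta^\circ_\varphi(x)\ge\frac34c|v|^2\langle x\rangle^{-a}$.

By (i), $(T_0x-T_00)\cdot x\gtrsim\langle x\rangle^a|x|^2$. Hence $|T_0x|\ge c'\langle x\rangle^a|x|-\beta$. Together with (ii), this proves (iii). ∎

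### A.2 Proof of Theorem 3.4

*Step 1: basic inequality.* The points $X_j'=T_0^{-1}(Y_j)$ are i.i.d. from $P$. Let $\mathbb P_N'$ be their empirical measure, and set
$$Z_1=\sup_{\varphi\in\mathcal F}|(\mathbb P_n-P)f_{\bar\varphi,\varphi}|,\qquad Z_2=\sup_{\varphi\in\mathcal F}|(\mathbb P'_N-P)f_{\bar\varphi,\varphi}|,\qquad Z_3=\sup_{\varphi\in\mathcal F}|(\mathbb P_N'-P)(\Delta^\circ_\varphi\mathbf 1_{B_R})| .$$
By (4.1), $\mathcal D(\bar\varphi)\le Z_1+Z_2+\mathbb P'_Nb$. By (4.2) and $f_{\varphi,\bar\varphi}=-f_{\bar\varphi,\varphi}$,
$$\mathcal D(\hat\varphi)\ge\mathbb P_N'(\Delta^\circ_{\hat\varphi}\mathbf 1_{B_R})-Z_1-Z_2-\mathbb P'_Nb .$$
The definition of $\hat\varphi$ and Lemma 2.1(ii) yield
$$\mathcal L_R(\nabla\hat\varphi)\lesssim P(\Delta^\circ_{\hat\varphi}\mathbf 1_{B_R})\le2Z_1+2Z_2+Z_3+2\mathbb P'_Nb+\frac{R^q}{n\wedge N}.\tag{A.1}$$

*Step 2: expected suprema.* Let $G_\varphi$ denote either $f_{\bar\varphi,\varphi}$ or $\Delta^\circ_\varphi\mathbf 1_{B_R}$. Let $S_k=\{2^k\le\langle x\rangle<2^{k+1}\}$ and $w_k=1\vee(2^k/L)^q$. The function $G_\varphi$ vanishes on $S_k$ when $2^k>Le^{2/\lambda}$, and $w_k=1$ when $S_k$ meets $B_R$. On $S_k$ we therefore have
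$$|G_\varphi|\lesssim2^{kq}/w_k,\qquad|G_\varphi-G_\psi|\lesssim\|\varphi-\psi\|_{L^\infty(B_{2^{k+2}})}/w_k .\tag{A.2}$$
For a small constant $c$, the class $\mathcal G=\{cw_k2^{-k\eta}G_\varphi\mathbf 1_{S_k}\}$ is bounded by 1. Its sup-norm entropy is at most $Dh^{-\gamma}\log_+(1/h)^{\gamma'}$.

Symmetrize, apply (T1) to the observations falling in $S_k$, and apply Jensen's inequality to their number. For either empirical measure and any $\delta\le1/2$, the expected supremum over $\mathcal G$ is at most a constant times
$$p_k\delta+\sqrt{p_k/n_0}\int_\delta^1h^{-\gamma/2}\log_+(1/h)^{\gamma'/2}\,dh .$$
Take $\delta=(\tilde np_k)^{-1/\gamma}$. Since $\log_+(1/\delta)\le\log_+n_0$, the second term is
$$\lesssim\sqrt{p_k/\tilde n}\;\delta^{1-\gamma/2}=p_k\delta .$$
If this $\delta$ exceeds $1/2$, the bound $O(p_k\delta)$ is trivial.

Undo the scaling, and compare with the trivial bound $O(2^{kq}p_k/w_k)$ from (A.2). The shell $S_k$ then contributes $O((2^k\wedge L)^qe_k)$. Each $\mathbb EZ_i$ is thus bounded by a constant times the sum in (3.2).

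*Step 3: deviations.* We have $|G_\varphi|\lesssim(\langle x\rangle\wedge R)^q$. So (T2) applies to each $Z_i$ and produces the last two terms of (3.2). Since $0\le b\lesssim R^q$, Bernstein's inequality gives $\mathbb P'_Nb\lesssim Pb+R^qt/N$ with probability at least $1-e^{-t}$. Inserting these four bounds in (A.1) completes the proof. ∎

### A.3 Proof of Theorem 3.5

It suffices to bound the right side of (3.2) at $t=1$, since it grows at most linearly in $t$. Denote its sum by $\Sigma$.

**(i).** The indices with $2^k\le L$ contribute $O(L^q\tilde n^{-1/\gamma})$. There are $O(1/\lambda)$ other indices, and Hölder's inequality bounds $\sum p_k^{1-1/\gamma}$ over them by $O(\lambda^{-1/\gamma})$. Hence the right side of (3.2) is
$$\lesssim\mathcal A_R+R^q\big(\lambda^{-1-1/\gamma}\tilde n^{-1/\gamma}+\lambda+\tilde n^{-1/2}\big).$$
Our choice of $L$ gives $\lambda\asymp\tilde n^{-1/(2\gamma+1)}$, which proves (i).

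**(ii).** First let $m=0$. By the Cauchy–Schwarz inequality,
$$\sum_kp_k^{1-1/\gamma}\le\sum_k\sqrt{p_k}\lesssim\Big(\sum_k(k+1)^2p_k\Big)^{1/2}\lesssim1 .$$
The bound becomes $\mathcal A_R+R^q(\lambda^{-1}\tilde n^{-1/\gamma}+\lambda+\tilde n^{-1/2})$ with $\lambda\asymp\tilde n^{-1/(2\gamma)}$, as required.

Now let $m>0$, so that $p_k\lesssim2^{-km}$. If $\eta=q$, then
$$\Sigma\lesssim\Sigma':=\tilde n^{-1/\gamma}\sum_{k\ge0}(2^k\wedge L)^q2^{-km(1-1/\gamma)}\lesssim\tilde n^{-1/\gamma}\big(1+L^{q-m+m/\gamma}\big).$$
At $m=m_*$ the last bracket is replaced by $\log_+L\lesssim\log_+\tilde n$. If instead $m>\eta\gamma/(\gamma-1)$, then $\Sigma\lesssim\tilde n^{-1/\gamma}$ directly.

The third term of (3.2) is $O(R^{2q}L^{-q-m})$, and our choice of $L$ gives
$$\tilde n^{-1/\gamma}L^{q-m+m/\gamma}\asymp R^{2q}L^{-q-m}\asymp R^{q-m}(R^m/\tilde n)^\kappa .$$
Finally, since $R^m\le\tilde n$, $\gamma\ge2$ and $\kappa<1$,
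$$\frac{\sigma_R}{\sqrt{\tilde n}}\lesssim\sum_{2^k\le R}2^{k(q-m)}\Big(\frac{2^{km}}{\tilde n}\Big)^{1/2}\le\Sigma',\qquad\frac{R^q}{\tilde n}\le R^{q-m}\Big(\frac{R^m}{\tilde n}\Big)^\kappa .\qquad∎$$

### A.4 Proof of Corollary 3.6

By Lemma 2.1(ii), $\mathcal L_\infty\le\mathcal L_R+CR^{q-m}$. Theorem 3.5(ii) then gives $\mathbb E\mathcal L_\infty(\nabla\hat\varphi)\lesssim\mathcal E$. For every $r\ge1$,
$$\mathbb E\|\nabla\hat\varphi-T_0\|^2_{L^2(P)}\lesssim r^a\mathcal E+P\big(\langle x\rangle^{2a+2}\mathbf 1(|x|>r)\big).$$
The loss is bounded, so we may assume $\mathcal E\le1$. The last term is $O(r^{2a+2-m})$, and we take $r=\mathcal E^{-1/(m-q)}$. In the sub-Weibull case it is $O(e^{-cr^\theta})$, and we take $r=C\log_+(1/\mathcal E)^{1/\theta}$. ∎

## Appendix B: Proof of Theorem 3.8

Fix $c_*$ with $\alpha<c_*<\beta/(a+1)$. Define $\varphi_*$ by $\varphi_*(0)=0$ and $\nabla\varphi_*(x)=c_*\langle x\rangle^ax$. Its Hessian has eigenvalues between $c_*\langle x\rangle^a$ and $(a+1)c_*\langle x\rangle^a$. It therefore stays in $\mathcal C$ after any perturbation that vanishes to first order at 0 and whose Hessian is bounded by a small multiple of $\langle x\rangle^a$.

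### B.1 The Term $n^{-1/\gamma}$

This part is a standard hypercube argument. Let $h$ be a small multiple of $n^{-1/(2\gamma)}$. Since $2\gamma\le d$, there are $2n$ points $x_j\in B_1\setminus B_{1/2}$ that are $3h$-separated. Let $P\in\mathcal P_m$ be uniform on them. Consider
$$\varphi_*+ch^2\sum_j\varepsilon_j\zeta((x-x_j)/h),$$
where $\zeta\in C_c^\infty(B_1)$, $\nabla\zeta(0)\ne0$, and the $\varepsilon_j$ are independent random signs.

Even if the preimages of the $Y_j$ are revealed, at least $n$ signs remain independent of the data. The Bayes risk is therefore $\gtrsim h^2\asymp n^{-1/\gamma}$. The class has sup-norm diameter $O(h^2)$ and log-cardinality $O(h^{-2\gamma})$, so it satisfies Assumption 3.2. In part (i) we take its union with the class constructed next.

### B.2 A Hidden Circulation

We place the source on long closed curves passing through $B_R$. Under hypothesis $\theta=1$, mass moves along the curves through the ball. Under $\theta=0$, it stands still there.

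A gradient field cannot push mass around a fully occupied loop, so we insert random gaps near the ends of the loops. We hide these gaps by moment matching, a method due to Lepski, Nemirovski and Spokoiny (1999) and used for Wasserstein distances by Niles-Weed and Rigollet (2022).

Let $\ell=\lceil\log n\rceil$ and $\epsilon=\ell^{-4}$. The construction has three parameters, chosen in Section B.3:

- a mesh $h\in[n^{-1},n^{-c}]$;
- a compact interval $I\ni\log R$ with $h|I|\le4$;
- a weight $\mu\le\ell^{-5}$.

Put
$$\Lambda=q^{-1}\log(1/h),\qquad t_0=\min I-\Lambda,\qquad t_1=\max I+\Lambda,\qquad V(t)=e^{2t}(1+e^t)^a .$$
Note that $2\le V'/V\le q$ and $V(\max I)\asymp hV(t_1)$. On $\{x_1>0\}$ we use the coordinates
$$\Psi(t,\xi)=e^t\,\frac{(1,\xi)}{\sqrt{1+|\xi|^2}},\qquad(t,\xi)\in\mathbb R\times\mathbb R^{d-1}.$$

**Step 1: a radial flow.** Let $\rho^\circ(t)=1\wedge he^{2q\,\mathrm{dist}(t,I)}$, which equals 1 when $|t-t_i|\le5$. Define $\Phi_\pm$ by
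$$\int_t^{\Phi_\pm(t)}\rho^\circ=\pm\epsilon h,$$
and put $\nu(t)=\epsilon h/\rho^\circ(t)=\epsilon\,(h\vee e^{-2q\,\mathrm{dist}(t,I)})\le\epsilon$. The function $\log\rho^\circ$ is $2q$-Lipschitz, and $\Phi_\pm'=\rho^\circ/(\rho^\circ\circ\Phi_\pm)$. Hence
$$|\Phi_\pm(t)-t|\asymp\nu(t),\qquad|\Phi_\pm'(t)-1|\lesssim\nu(t).$$
With $\phi(t)=c_*e^t(1+e^t)^a$, set
$$U_\pm(t)=\int_{-\infty}^te^{s}\{\phi(\Phi_\pm(s))-\phi(s)\}\,ds .$$
Then $|U_\pm'|\asymp\nu V$, $|U_\pm''|\lesssim\nu V$ and $|U_\pm|\lesssim\epsilon V$.

For $|t-t_i|\le5$ we have the better bound $|U_\pm|\lesssim\epsilon hV$. Near $t_0$ this holds because $\nu=\epsilon h$ on $(-\infty,t_0+5]$. Near $t_1$ it follows from
$$\int_{\mathbb R}e^{-2q\,\mathrm{dist}(s,I)}V(s)\,ds\lesssim V(\max I)\asymp hV(t_1).$$

Choose $A_\pm\in C_c^\infty(\mathbb R^{d-1})$ with disjoint supports, equal to 1 near $(\pm[1,2])\times[0,1]^{d-2}$. Define $u(\Psi(t,\xi))=\sum_\pm A_\pm(\xi)U_\pm(t)$, and $u=0$ on $\{x_1\le0\}$. Then
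$$|\nabla^ju(x)|\lesssim\epsilon|x|^{2-j}\langle x\rangle^a\quad(j=0,1,2),\qquad\text{with an extra factor }h\text{ when }|t-t_i|\le5.\tag{B.1}$$
For $\xi\in(\pm[1,2])\times[0,1]^{d-2}$, the definition of $U_\pm$ gives
$$\nabla(\varphi_*+u)(\Psi(t,\xi))=\nabla\varphi_*(\Psi(\Phi_\pm(t),\xi)).\tag{B.2}$$

**Step 2: loops and random densities.** Since $2\gamma\le d$, we can choose $W=\lceil h^{1-2\gamma}\rceil$ points $(\varrho,\xi')\in[1,2]\times[0,1]^{d-2}$ that are $h$-separated. To each we associate a loop in the coordinates $(t,\xi)$. It consists of the points with $(\xi_2,\dots,\xi_{d-1})=\xi'$ for which $(t,\xi_1)$ is at distance $\varrho$ from the segment $[t_0,t_1]\times\{0\}$.

Each loop has two straight sides and two semicircular ends. Different loops are at distance at least $h$. Parametrize each loop by arclength $s$ in these coordinates, with $t$ increasing on the side $\xi_1>0$. Let $\Gamma(s)$ be the image under $\Psi$.

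At each end of each loop, mark $\lceil8/h\rceil$ consecutive *cells* of length $h$, centred at the tip. They cover the semicircle and at least $1/2$ of a unit of each straight side. They lie in $\{|t-t_i|\le3\}$.

Fix smooth functions $b_1,b_2:[0,1]\to[0,1]$ such that:

- $b_1$ is supported in $[1/8,7/8]$ and equals 1 on $[1/4,3/4]$;
- $b_2$ is supported in $[3/8,5/8]$ and equals 1 on $[7/16,9/16]$.

Transfer them affinely to every cell. Give each cell an independent variable $J\sim\mathrm{Bin}(2\ell,1/2)-\ell$. For $\theta\in\{0,1\}$, let $\omega=(\theta+J)\bmod2$. Define a source density $\rho$, a flux $F$ and a target density $\sigma$ along the loop by
$$(\rho,F)=\begin{cases}\big(1+(J^2-1)b_2,\ \ \epsilon h(\theta-\omega b_1)\big)&\text{on a cell},\\ \big(\rho^\circ(t),\ \ \epsilon h\theta\big)&\text{off the cells},\end{cases}\qquad\sigma=\rho-F'.$$
We have $|F'|\lesssim\epsilon$, and $F'\neq0$ only where $\rho=1$. So $\sigma\ge0$. Moreover, $\rho$ and $\sigma$ give each cell the same mass, which is at most $h\ell^2$.

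If $J=0$, then $\omega=\theta$. In that case $F$ vanishes on the middle half of the cell, and $\rho$ vanishes on its middle eighth. We call this eighth a *gap*.

Let $\tilde\rho,\tilde\sigma>0$ be obtained from $\rho,\sigma$ by replacing $J^2$ with $J^2\vee1$, keeping $F$ unchanged. Define $\Phi$ by $\int_s^{\Phi(s)}\tilde\sigma=F(s)$. Differentiating gives $\tilde\sigma(\Phi)\Phi'=\tilde\rho$. Thus $\Phi$ is a diffeomorphism of the loop that pushes $\tilde\rho$ to $\tilde\sigma$. It is the identity on the support of $\tilde\rho-\rho=\tilde\sigma-\sigma$, so it also pushes $\rho$ to $\sigma$.

Near the ends, $\tilde\sigma\ge1/2$ and $\mathrm{Lip}(\tilde\sigma)\lesssim\ell^2/h$. Therefore
$$|\Phi(s)-s|\le2\epsilon h,\qquad|\Phi'(s)-1|\lesssim\epsilon\ell^2\qquad\text{when }|t-t_i|\le4.\tag{B.3}$$

**Step 3: realizing $\Phi$ by a potential.** At each end of each loop, group the cells into consecutive blocks of between $\ell^3$ and $2\ell^3$ cells. Let $\Omega$ be the event that every block contains a gap. In both applications below there are $O(n)$ cells in total. Since $\Pr(J=0)\ge1/(2\ell+1)$, we have $\Pr(\Omega^c)\lesssim ne^{-\ell^2/3}\to0$. We work on $\Omega$ in this step.

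Consider the residual
$$G(s)=\nabla\varphi_*(\Gamma(\Phi(s)))-\nabla(\varphi_*+\theta u)(\Gamma(s)).$$
It vanishes off the cells. For $\theta=0$, this is because $\Phi(s)=s$ there. For $\theta=1$, the arc from $s$ to its image under $\Phi_\pm$ enters a cell by at most $\epsilon h$. On that arc the loop is straight and $\tilde\sigma=\rho^\circ$. So $\Phi$ agrees with $\Phi_\pm$, and (B.2) applies.

Fix an end $i$. Rescale by dividing $x$ by $e^{t_i}$ and potentials by $V(t_i)$. Near the cells, $\Psi$ is then uniformly bi-Lipschitz and $|\Gamma'|\asymp1$. Both $\Gamma$ and $\nabla\varphi_*\circ\Gamma$ have uniformly bounded and Lipschitz derivatives there. Thus (B.1) and (B.3) give
$$|G|\lesssim\epsilon h,\qquad\mathrm{Lip}(G)\lesssim\epsilon\ell^2 .$$

In the first gap of each block $\mathcal B$, place a smooth bump $b_{\mathcal B}\ge0$ with integral 1, size $O(h^{-1})$ and derivative $O(h^{-2})$. On $\mathcal B$ put
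$$\tilde G=G-\Big(\int_{\mathcal B}G\cdot\Gamma'\,ds\Big)\,b_{\mathcal B}\,\frac{\Gamma'}{|\Gamma'|^2}.$$
The integral is $O(\epsilon\ell^3h^2)=O(h^2/\ell)$, and $\int_{\mathcal B}\tilde G\cdot\Gamma'\,ds=0$. Let $v$ be the primitive of $\tilde G\cdot\Gamma'$ that vanishes at all block endpoints. Then
$$|v|\lesssim h^2/\ell,\qquad|\tilde G|\lesssim h/\ell,\qquad\mathrm{Lip}(\tilde G)\lesssim1/\ell.\tag{B.4}$$

Let $E$ consist of all the loops, together with all points at distance at least $h$ from the cells of end $i$. Set $(v,\tilde G)=0$ on $E$ off these cells. The hypotheses of (T3) hold with $A\lesssim1/\ell$. Indeed, suppose that one of $x,y\in E$ lies in such a cell, and let $c$ be a small constant.

- If $|x-y|\ge ch$, the first two bounds in (B.4) suffice.
- Otherwise $x=\Gamma(s_x)$ and $y=\Gamma(s_y)$ lie on the same loop, with $|s_x-s_y|\lesssim|x-y|$. The third bound in (B.4) then suffices, because
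$$v(y)-v(x)-\tilde G(x)\cdot(y-x)=\int_{s_x}^{s_y}(\tilde G(s)-\tilde G(s_x))\cdot\Gamma'(s)\,ds .$$

The extension is supported within distance $h$ of the cells. Undoing the scaling gives a function $v_i$, supported where $|x|\asymp e^{t_i}$ and $x_1>0$, with
$$|\nabla^jv_i(x)|\lesssim\ell^{-1}(h|x|)^{2-j}\langle x\rangle^a\qquad(j=0,1,2).\tag{B.5}$$
We fix one extension for each value of $\theta$ and of the variables $J$ at end $i$.

By (B.1) and (B.5), $\varphi=\varphi_*+\theta u+v_0+v_1$ belongs to $\mathcal C$ for large $n$. Since $\tilde G=G$ outside the gaps,
$$\nabla\varphi(\Gamma(s))=\nabla\varphi_*(\Gamma(\Phi(s)))\qquad\text{whenever }\rho(s)>0.\tag{B.6}$$

**Step 4: the hypotheses are indistinguishable.** Let $P$ equal $(\mu/W)\,\Gamma_\#(\rho\,ds)$ on each loop. Attach to each cell its own atom in $B_1\cap\{x_1<0\}$, weighted so that the cell and its atom have total mass
$$\pi=\mu h\ell^2/W\le\mu\ell^2h^{2\gamma}.$$
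The mass used so far is $O(\mu(\ell^2+\Lambda+h|I|))=O(\mu\ell^2)$. Put the rest at the origin.

Define $P^\sigma$ in the same way from $\sigma$, and let $Q=(\nabla\varphi_*)_\#P^\sigma$. These measures are defined for all values of the $J$'s. On $\Omega$ we have $Q=(\nabla\varphi)_\#P$, by (B.6) and because $\nabla\varphi=\nabla\varphi_*$ at all the atoms.

Observing $Q$ is equivalent to observing $P^\sigma$. Count each atom as part of its cell. The allocation of the $2n$ observations to cells, and the law of those outside all cells, depend on neither $\theta$ nor the $J$'s. Given the allocation, different cells are independent.

Suppose a cell receives $k<\ell$ observations. For fixed $\omega$, the densities $\rho,\sigma$ and the mass of the atom are affine in $J^2$. The joint density of these observations is therefore a polynomial $\Pi_\omega(J^2)$ of degree at most $k$, whose coefficients do not involve $\theta$. Its averages under $\theta=0$ and $\theta=1$ differ by
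$$4^{-\ell}\sum_{j=-\ell}^{\ell}(-1)^j\binom{2\ell}{\ell+j}(\Pi_0-\Pi_1)(j^2)=0 .$$
The sum vanishes because a finite difference of order $2\ell$ annihilates polynomials of degree less than $2\ell$.

If $2n\pi\le1$, the probability that some cell receives at least $\ell$ observations is $O(n/\ell!)=o(1)$. Hence the two mixture laws of the data are at total variation distance $o(1)$.

**Step 5: the maps are separated.** Let $Z\subset B_R$ be the part of the loops with $\log R-1\le t\le\log R$. It meets no cell, so $P|_Z$ is deterministic, and $P(Z)\asymp\mu h$. On $Z$ we have $\nabla\varphi=\nabla\varphi_*+\theta\nabla u$ and $|\nabla u|\asymp\epsilon R^{a+1}$. The two possible maps are thus at squared distance $\asymp\mu h\epsilon^2R^q$ in $L^2(\langle x\rangle^{-a}P|_Z)$.

Draw $\theta$ uniformly. Given an estimator, guess $\theta$ by choosing the nearer of these two maps. By Steps 3 and 4, with probability at least $1/3$ the guess is wrong and $\Omega$ holds. Therefore, for some pair $(P,\varphi)$ arising on $\Omega$,
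$$\mathbb E\mathcal L_R(\hat T)\gtrsim\mu h\,\ell^{-8}R^q.\tag{B.7}$$

### B.3 Choice of Parameters

**Part (i).** Take
$$I=\{\log R\},\qquad h=(R^m/n)^{q/(m+2q\gamma)},\qquad\mu=\ell^{-5}e^{-mt_1}=\ell^{-5}R^{-m}h^{m/q}.$$
The restriction on $R$ ensures $h\le n^{-c}$. There are $O(h^{-2\gamma})=O(n)$ cells, and $n\pi\le\ell^{-3}$.

The measure $P$ is supported in the ball of radius $e^{t_1+2}$, where $t_1\lesssim\ell$. Its mass outside $B_1$ is $O(\ell^{-3}e^{-mt_1})$. Thus $P\in\mathcal P_m$ for large $n$, including when $m=0$. The right side of (B.7) equals $\ell^{-13}R^{q-m}(R^m/n)^\kappa$.

**Part (ii).** Take $h=n^{-1/(2\gamma+1)}$, $K=\lceil1/h\rceil$ and $\mu=\ell^{-5}/K$. Write $x=(x^{(1)},\dots,x^{(K)})\in(\mathbb R^d)^K$. In the $j$th coordinate subspace, carry out the construction with $I=[\log R-j,\log R+j]$. Use a common $\theta$ and independent $J$'s, and put the remaining mass at the origin.

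Let $u^{(j)}$ denote the perturbation $\theta u+v_0+v_1$ of the $j$th copy. Choose a smooth function $\vartheta$ that equals 0 on $[0,0.8]$ and 1 on $[0.9,1]$. Set
$$\varphi(x)=\varphi_*(x)+\sum_{j\le K}\vartheta(|x^{(j)}|/|x|)\,u^{(j)}(x^{(j)}).$$
Away from the origin the summands have disjoint supports. By (B.1) and (B.5), their Hessians are $O(\ell^{-1}\langle x\rangle^a)$, uniformly in $K$. So $\varphi\in\mathcal C$, and on each subspace $\nabla\varphi$ is the map constructed there.

There are $O(Kh^{-2\gamma})=O(n)$ cells, and $n\pi\le\ell^{-3}$. Steps 3–5 therefore apply to all copies together. The $K$ separations add, giving the lower bound $K\mu h\ell^{-8}R^q=\ell^{-13}hR^q$.

### B.4 Entropy of the Constructed Classes

In either part, let $\mathcal F$ be the set of potentials arising on $\Omega$. Each is one of two fixed functions, according to $\theta$, plus a sum of corrections of the form $v_i$ (multiplied by the cutoff in part (ii)). The corrections sit at fixed log-radii $t_\iota$ that are at least 1 apart. Each has at most $\exp(Ch^{-2\gamma}\log\ell)$ possible values.

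Fix $r\ge1$. A correction vanishes on $B_r$ unless $e^{t_\iota}\lesssim r$. In that case (B.5) bounds it by $C\ell^{-1}h^2(e^{t_\iota}/r)^2r^q$. These bounds are dominated by a geometric series.

Given $\delta>0$, put $y=h^2/(\ell\delta)$. To approximate within $\delta r^q$ on $B_r$, we may discard all corrections if $y\le c$, and all but $O(\log_+y)$ of them otherwise. Since $\delta^{-\gamma}=h^{-2\gamma}\ell^\gamma y^\gamma$,
$$\log\mathcal N(\delta r^q,\mathcal F,L^\infty(B_r))\le\log2+C\,\mathbf 1(y>c)\,h^{-2\gamma}\log\ell\,\log_+y\lesssim1+\delta^{-\gamma}.$$
For $\delta$ above a constant, one ball suffices by Lemma 2.1(ii). Assumption 3.2 therefore holds with $\eta=q$, $\gamma'=0$ and a constant $D$. ∎

## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39.

Balakrishnan, S. and Manole, T. (2025). Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326.

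Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

Ding, Y., Li, R. and Xue, L. (2024). Statistical convergence rates of optimal transport map estimation between general distributions. arXiv:2412.08064.

Divol, V., Niles-Weed, J. and Pooladian, A.-A. (2025). Optimal transport map estimation in general function spaces. *Ann. Statist.* 53.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

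Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, S., Ding, Y., Xue, L. and Li, R. (2025). Stability and oracle inequalities for optimal transport maps between general distributions. *NeurIPS*.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.

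Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.

Segers, J. (2022). Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.
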